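# Near-Optimal Throughput in Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunn and Ostrovsky asked how much throughput an on-line protocol can guarantee in an $n$-node network that is asynchronous, has bounded memory, and offers no connectivity guarantees. They found that a factor $\Theta(n)$ is lost against the off-line optimum. Their impossibility proof treats packets as objects to be moved. We show that the factor $n$ disappears when nodes may compute on the contents of packets.

For every $\varepsilon\in(0,1]$ we give a $(1+\varepsilon)$-competitive protocol in their model. It requires that each internal node can store at least $48n/\varepsilon$ packets and at least $\mathrm{poly}(n/\varepsilon)$ bits, and that the Sender and Receiver have $O(n/\varepsilon)$ times as much memory. The protocol is:

- Deterministic, explicit and polynomial-time
- Finite-state, with a guarantee that holds at every round of every schedule
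- Valid for every packet size, with all control information charged

The main tool is a local test that discards all but polynomially many coding operations from an arbitrarily long execution, without reducing any flow.

Under similar memory assumptions, a randomized variant remains $(1+\varepsilon)$-competitive when a polynomial-time adversary corrupts any number of internal nodes, given a public-key infrastructure and the hardness of discrete logarithms. Finally, protocols that only move, copy and delete packets cannot beat the factor $4/3-o(1)$.

# 1 Introduction

A lower bound for communication depends on two choices: what the network is allowed to do, and what the protocol is allowed to do. Bunn and Ostrovsky [6] made the first choice as pessimistic as they could. In their model an adversary activates one link at a time, in any order, and the nodes have bounded memory and only local information. They proved that the best competitive factor for throughput is linear in the number of nodes, and concluded that better performance requires stronger assumptions on the network.

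This paper examines the second choice. The lower bound of [6] follows the number of packets held by each node, and it uses the fact that whatever one node gains, its neighbor loses (see [6, Claim A.3]). Information need not behave this way. With sufficient polynomial memory, the picture is as follows:

| Internal nodes may | Best competitive factor |
|---|---|
| Move packets | $\Theta(n)$, by [6] |
| Also copy and delete packets | At least $4/3-o(1)$, by Theorem 2.2 |
| Compute on the contents of packets | At most $1+\varepsilon$, by Theorem 2.3 |

Thus no further assumption on the network is needed. A deterministic local protocol can deliver almost as much as one that knows the whole future.

## 1.1 Previous Work

<u>End-to-End Communication</u>  The Slide+ protocol of [6] is $O(n)$-competitive with buffers of $8n^2$ packets. Amir, Bunn and Ostrovsky [2] handled corrupt nodes in synchronous networks. Bunn and Ostrovsky [7, 8] then obtained the factor $O(n)$ in the asynchronous model with any number of corrupt nodes. To our knowledge, no sublinear factor was known in this model, with or without corruption. Balancing protocols can approach the optimum if they are given much larger buffers than the off-line protocol [3]. In this paper the internal nodes of the two protocols have the same memory.

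<u>Network Coding</u>  Coding at internal nodes goes back to [1], random linear coding to [15], and the use of generations and coefficient headers to [10]. The closest result to ours is by Haeupler, Kim and Médard [13]. They show that random linear coding with finite buffers achieves the minimum cut of the time-expanded network with high probability. This is for one batch of messages and a finite schedule that is independent of the coins. Haeupler and Karger [12] use coding to beat token-forwarding lower bounds in always-connected dynamic networks. They also derandomize it, using advice or super-polynomial computation, for nodes that retain the whole span of what they receive.

<u>Gossip and Cut Sparsifiers</u>  Brouwer, Draisma and Frenk [5] bound the length of a sequence of informative telephone calls by the dimension of a matrix group. Kratsch and Wahlström [17] and He, Li and Wahlström [14] use randomized linear algebra to find small sparsifiers for terminal cuts. Our bound on the number of coding operations is a dimension argument in the same spirit, but it must be carried out on-line, locally and deterministically.

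<u>Subspace Designs</u>  Our explicit coefficients are analyzed by the Wronskian method of Guruswami and Kopparty [11]. The idea of using this method to replace the generic entries of a matching-type matrix is due to Chatterjee, Ghosh, Gurjar, Raj and Thierauf [9]; see also [16]. Lemma A.4 adapts their idea to our circuits.

<u>Time-Stamps and Authentication</u>  We use the bounded time-stamps of Mukund and Sohoni [19]. Against corrupt nodes we use the homomorphic hashing of Krohn, Freedman and Mazières [18]; see also [4].

## 1.2 Motivation

The result of [13] suggests that coding should help in the model of [6]. There are three obstacles.

The main one is that the schedule is unbounded while the nodes are finite. The adversary may honor edges among the internal nodes for as long as it likes, without involving the Sender. Every coding operation overwrites part of a bounded buffer, and may create an accidental linear dependency somewhere in the network. No fixed field size supports a union bound over all of these operations, and against a deterministic protocol the adversary can search for a bad sequence in advance. Our remedy is to let nodes recognize when an operation is unnecessary. Testing whether the incoming vector is new to the node does not bound the number of operations, because a node with a small buffer can receive new vectors forever.

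The second obstacle is that a packet may be far too small to hold a coefficient header. The third is that the network must pass from one batch of data to the next, although acknowledgments may be delayed indefinitely and sequence numbers cannot grow without bound.

## 1.3 Our Results

We first observe that duplication alone cannot approach the optimum.

**Theorem 1 (Informal)** *A protocol that only moves, copies and deletes packets loses a factor of at least $4/3-o(1)$.*

Our main result is a protocol, Blend, that does approach it.

**Theorem 2 (Informal)** *Suppose that internal nodes have memory at least a suitable polynomial in $n/\varepsilon$, and that the Sender and Receiver have $O(n/\varepsilon)$ times as much. Then there is a deterministic, polynomial-time, $(1+\varepsilon)$-competitive protocol for the fully asynchronous model.*

The same throughput analysis, combined with known cryptographic tools, gives a protocol Blend+ for the setting of [7, 8].

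**Theorem 3 (Informal)** *Assume a public-key infrastructure, the hardness of discrete logarithms, and memory as above, now polynomial also in the security parameter. Then there is a randomized protocol that is correct and $(1+\varepsilon)$-competitive against any polynomial-time adversary that corrupts any number of internal nodes.*

These are feasibility results. The memory polynomial in Theorem 2 has a high degree, far above that of Slide+, and we have not tried to optimize it.

# 2 The Model

We use the model of [6], with memory and bandwidth counted in bits. The network is a graph on nodes $1,\dots,n$, where $n\ge3$. Two nodes are the Sender $S$ and the Receiver $R$, and the others are *internal*. The Sender has an infinite stream of bits. A packet is a string of $B\ge1$ bits.

In each *round* the adversary honors one edge $E(u,v)$, and both endpoints learn which edge it is. Then:

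1. In each direction along the edge, the adversary delivers one waiting packet, if there is one.
2. The nodes $u$ and $v$ may submit new packets, which wait for later rounds.

The choice of edges is unrestricted. Our protocols keep at most one packet waiting in each direction, so the adversary has no choice in Step 1.

Each internal node has room for $C$ packets, that is, $CB$ bits. All control information, and all packets that the node has submitted and that are still waiting, are charged to this memory. As in [8], the Sender and Receiver work with blocks of data larger than one buffer. Ours store $O(nC/\varepsilon)$ packets each.

The Receiver must output a prefix of the stream. The *throughput* $f_{\mathcal P}(x)$ of a protocol $\mathcal P$ is the number of bits output by round $x$, divided by $B$.

Given the edges honored in the first $x$ rounds, let $\mathrm{OPT}(x)$ be the largest number of packets that can be moved from $S$ to $R$ under the following rules. Each round moves at most one packet in each direction across its edge, without delay, and each internal node holds at most $C$ packets between rounds. This is the maximum flow of the time-expanded network. By the cut bound it also limits off-line protocols that use coding (see [13, Lemma IV.1]; an absent packet is read as the zero string).

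**Definition 2.1.** A protocol $\mathcal P$ is *$\lambda$-competitive* if there is a number $\Delta$, independent of the adversary and of $x$, such that always
$$\mathrm{OPT}(x)\le\lambda\, f_{\mathcal P}(x)+\Delta.$$

In the terminology of [6] this is competitive ratio $1/\lambda$, except that we allow no hidden constant factor.

In a *copying protocol*, internal nodes store, forward, copy and delete the Sender's packets, but never alter them. Its control information is free, and its throughput is the number of distinct packets that reach $R$. We can now state our results formally.

**Theorem 2.2.** *On the complete graph with $n=2h+2\ge6$ nodes, every $\lambda$-competitive copying protocol has $\lambda\ge\frac{4h-2}{3h-1}$. This holds even for the expected throughput of randomized protocols with global control.*

**Theorem 2.3.** *There is a polynomial $\Pi$ with the following property. Let $\varepsilon\in(0,1]$, $C\ge48n/\varepsilon$ and $CB\ge\Pi(n/\varepsilon)$. Then the deterministic protocol Blend respects the memory bounds, always outputs a prefix of the stream, and satisfies*
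$$\mathrm{OPT}(x)\le(1+\varepsilon)\,f_{\mathrm{Blend}}(x)+O(nC/\varepsilon)\tag{1}$$
*for every adversary and every $x$. Its running time per round is polynomial in $n/\varepsilon$ and $CB$.*

For the last theorem, the adversary may also corrupt internal nodes adaptively and control them from then on. It cannot alter packets between uncorrupted nodes. As in [8], the off-line protocol may not use a node after it is corrupted. So let $\mathrm{OPT}_{\rm hon}$ be $\mathrm{OPT}$ for the *honest schedule*, obtained by deleting every round in which an endpoint is already corrupt.

**Theorem 2.4.** *Assume that $S$ and $R$ have keys for an unforgeable signature scheme, with public keys known to all nodes, and that discrete logarithms are hard in some family of prime-order groups. There is a polynomial $\Pi'$ with the following property. Let $\kappa$ be the security parameter, and let $n$, $1/\varepsilon$ and $CB$ be polynomially bounded in $\kappa$, with $\varepsilon\le1$, $C\ge48n/\varepsilon$ and $CB\ge\Pi'(\kappa n/\varepsilon)$. Then Blend+ respects the memory bounds. Against any probabilistic polynomial-time adversary, except with probability negligible in $\kappa$, it outputs a prefix of the stream and satisfies, in every round $x$,*
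$$\mathrm{OPT}_{\rm hon}(x)\le(1+\varepsilon)\,f_{\mathrm{Blend+}}(x)+O(nC/\varepsilon).$$

Section 3 proves Theorem 2.2. Section 4 proves Theorem 2.3, using two tools established in Appendices A and B. Appendix C proves Theorem 2.4.

# 3 Competitive Ratio of Copying Protocols

*Proof of Theorem 2.2.* A *burst* on an edge consists of $C+1$ consecutive rounds, which suffice to move $C$ packets. The schedule proceeds in cycles. Each cycle starts with the internal nodes split into two sets $U,U'$ of size $h$, and runs as follows:

1. There is a burst between $S$ and each node of $U$.
2. There is a burst on every edge between $U$ and $U'$.
3. A uniformly random set $Z$ of $h$ internal nodes is drawn, and each of them has a burst with $R$. The next cycle uses $U'=Z$.

An off-line protocol fills $U$, moves the contents of $U\setminus Z$ to $Z\setminus U$, and delivers $hC$ packets in every cycle.

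Credit the on-line protocol with every packet held by a node of $Z$ at the start of Step 3. This includes every packet that it delivers. After Step 1 the nodes of $U'$ hold only credited packets, so the internal nodes hold at most $hC$ distinct uncredited ones. Step 2 brings in no others, and it leaves at most $2hC$ copies in total.

Let $\pi_j$ be the probability that $Z$ meets a given set of $j$ internal nodes, and put $s=h/(4h-2)\in[\frac14,\frac12]$. Then $\pi_1=\frac12$ and $\pi_2=\frac12+s$, so $\pi_j\le(\frac12-s)+sj$ for every $j\ge0$. The expected number of packets newly credited in the cycle is therefore at most
$$\left(\tfrac12-s\right)hC+s\cdot2hC=\frac{3h-1}{4h-2}\,hC.$$
Letting the number of cycles grow proves the theorem. ∎

# 4 Near-Optimal On-line Local Control Protocol

Blend stores data in *registers*, numbered $1,\dots,N$. A *gate* is an ordered pair $(a,b)$ of distinct registers. It represents an opportunity to pass data from $b$ to $a$.

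Let $\sigma$ be a sequence of gates. Place one token on each register of a set $I$, and go through $\sigma$ in order. At a gate $(a,b)$, a token on $b$ may be moved to $a$ if $a$ is vacant. We say that *$I$ links to $J$ under $\sigma$* if the tokens can finish on exactly the set $J$.

Different pairs $(I,J)$ call for different moves. The following theorem, our main technical result, serves all pairs at once with finite memory. For a matrix $M$ divided into $N\times N$ blocks, $M_{J,I}$ denotes the submatrix with block rows $J$ and block columns $I$.

**Theorem 4.1.** *Given $N\ge2$ and $n$, one can compute in time $\mathrm{poly}(N,n)$ an integer $D$ with $N\le D\le\mathrm{poly}(N,n)$, a prime $p\le2D$, and a subspace $V\subseteq\mathbb F_p^D$ of dimension $(1-\frac1{8N^3})D$. There is a deterministic polynomial-time procedure for handling gates with the following properties.*

1. *Each register holds a vector in $\mathbb F_p^D$ and a header, and each of $n$ nodes holds a log. Headers and logs have $\mathrm{poly}(N,n)$ bits, start from fixed values, and do not depend on the vectors.*
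2. *A gate is handled by one node, using only its own log and the two registers.*
3. *After any finite sequence $\sigma$ of gates, assigned to nodes in any way, the vectors are the image of the initial vectors under a matrix $M$. The header of register $a$ contains block row $a$ of $M$.*
4. *If $I$ links to $J$ under $\sigma$, then $M_{J,I}$ is injective on $V^I$.*

*Proof.* See Appendix A.

## 4.1 Description of the Protocol

Set
$$\gamma=\frac\varepsilon8,\qquad L=\left\lfloor\frac{\gamma C}{6n}\right\rfloor,\qquad c=\left\lfloor\frac CL\right\rfloor-2n,$$
$$N_0=nc+n^2,\qquad k=\left\lceil\frac{2N_0}\gamma\right\rceil,\qquad N=2k+N_0 .$$
Since $C\ge48n/\varepsilon$, we have $L\ge1$ and $6n/\gamma\le C/L\le12n/\gamma$. In particular $N=O(n^2/\varepsilon^2)$, however large $C$ is.

**Carriers.** Each edge has two *carriers*, which are records of $LB$ bits that travel back and forth along it. Number the rounds of the edge $0,1,2,\dots$, and call rounds $0,L,2L,\dots$ its *handovers*. At the first handover each endpoint creates one carrier in its initial state.

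At every handover each endpoint holds one complete carrier and has a *meeting* with it. It then sends the carrier across the edge, one packet per round of that edge. The last packet arrives in Step 1 of the next handover.

Nodes and carriers are called *agents*. Internal nodes and carriers are called *relays*.

**Registers.** Each carrier has one register and each internal node has $c$, so the relays have at most $N_0$ registers in total. The Sender has a set $I_0$ of $k$ registers, and the Receiver has a set $J_0$ of $k$ registers.

A register holds one header and $\ell$ vectors of $\mathbb F_p^D$, called *columns*. Theorem 4.1 is applied to all columns in parallel. We take $\ell$ as large as possible subject to a carrier fitting into $LB$ bits. The stream is cut into *messages*, each encoded as $k\ell$ elements of $V$.

**Generations.** Every agent is in some *generation*, initially $1$. When an agent enters a generation, it resets its headers and its log (if it has one) and sets its columns to zero. The exception is that $S$, on entering generation $g$, fills its columns with message $g$.

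A meeting between a node $v$ and a carrier with register $e$ has three steps:

1. If the two agents are in different generations, the one that is behind enters the generation of the other.
2. For each of its registers $a$, node $v$ handles the gates $(a,e)$ and $(e,a)$ as in Theorem 4.1.
3. If $v=R$ and $M_{J_0,I_0}$ is injective on $V^{I_0}$, then $R$ solves for the message, outputs it, and enters the next generation.

Lemma 4.2 shows that $S$ always loads the next message of its stream. Generation numbers are therefore needed only for the comparison in Step 1. Appendix B implements this comparison with $\mathrm{poly}(n)$ bits per agent.

## 4.2 Competitive Analysis of Blend

**Lemma 4.2.** *The Sender skips no generation, and the Receiver outputs the messages correctly and in order.*

*Proof.* Apply Theorem 4.1 to the gates handled in generation $g$, regarding an agent that has not yet entered this generation as holding its initial values. Until $S$ has entered generation $g$ we have $M_{J_0,I_0}=0$, so $R$ cannot start generation $g+1$. This gives the first claim.

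Initially only the registers in $I_0$ are nonzero. So the columns of $R$ are the images of message $g$ under $M_{J_0,I_0}$, and Step 3 recovers that message. ∎

**Lemma 4.3.** *For a suitable polynomial $\Pi$, each message has at least $(1-\gamma)kLB$ bits, and Blend respects the memory bounds.*

*Proof.* Since $LB\ge\gamma CB/(12n)$, the choice of $\Pi$ can make $LB$ exceed any fixed polynomial in $n/\varepsilon$.

Let $\beta=D\log_2p$, so that $\beta\ge N\ge6/\gamma$. A column occupies $\lceil\beta\rceil$ bits, and an element of $V$ encodes $\lfloor(1-\frac1{8N^3})\beta\rfloor$ bits. The ratio of the second number to the first is at least $1-\frac1{8N^3}-\frac2\beta\ge1-\frac\gamma2$. The header, the time-stamp and the rounding of $\ell$ waste $\mathrm{poly}(n/\varepsilon)\le\gamma LB/2$ bits of a carrier. This proves the first claim.

An internal node uses at most $cLB$ bits for its registers, and at most $2(n-1)LB$ bits for carriers that are being sent or received. At least $2LB$ bits remain. The log, the time-stamp, the counters modulo $L$, and the work space for processing columns one at a time need $\mathrm{poly}(n/\varepsilon)+O(n\log(LB))$ bits, so they fit. The Sender and Receiver each use $O(kL)=O(nC/\varepsilon)$ packets. ∎

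We compare Blend with $\mathrm{OPT}$ through the *meeting network*. Its vertices are the meetings of the first $x$ rounds, with the two meetings of a handover ordered arbitrarily. Consecutive meetings of each relay are joined by an arc, of capacity $c$ for an internal node and $1$ for a carrier. Let $F(x)$ be the maximum flow from the meetings of $S$ to the meetings of $R$.

Carriers delay data, so an individual off-line packet may miss its next edge. The next lemma shows that a small reserve at each node makes up for all such delays.

**Lemma 4.4.** $F(x)\ge(1-\gamma)\,\mathrm{OPT}(x)/L-2n^2$.

*Proof.* Fix an optimal off-line routing in which no packet enters $S$ or leaves $R$. Put $\theta=(c-3n)L/C$. Then $1\ge\theta\ge1-6nL/C\ge1-\gamma$.

Give each internal node a reserve of $2n$ units of flow. At a handover of $E(u,v)$, node $u$ unloads the arriving carrier. It then loads $\theta/L$ units for each packet that the off-line routing has sent from $u$ to $v$ since the previous handover, including the current round. Node $v$ does the same. Each load is at most $1$.

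After any round, an internal node holds
$$2n+\frac\theta L\,(h+h_{\rm out}-h_{\rm in})$$
units. Here $h\in[0,C]$ is the number of packets it holds in the off-line routing. The term $h_{\rm out}\in[0,nL]$ counts packets it has sent for which it has not yet loaded flow. The term $h_{\rm in}\in[0,2nL]$ counts packets it has received for which it has not yet unloaded flow. The amount held therefore lies between $0$ and $2n+(c-3n)+n=c$, so all capacities are respected.

The Receiver has unloaded at least $\theta\,\mathrm{OPT}(x)/L-2n$ units. In a path decomposition, at most $2n(n-2)$ of these come from the reserves, and the rest come from $S$. ∎

**Lemma 4.5.** *If $R$ has output $q$ messages by round $x$, then $F(x)\le(q+1)(k+2N_0)$.*

*Proof.* Decompose an integral maximum flow into $F(x)$ paths, each of which visits meetings of $S$ and $R$ only at its ends. Cut time after each meeting in which $R$ outputs a message. This gives $q+1$ *phases*, and at most $N_0$ paths cross each cut. It suffices to show that at most $k+N_0$ paths lie within phase $g$.

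During this phase $R$ is in generation $g$ and no agent is further ahead. Call a meeting *current* if its two agents are in generation $g$ after Step 1. Every path within the phase ends at a current meeting.

Suppose that a path begins at a meeting that is not current. Then it uses an arc from a non-current meeting to a current one. Each relay has at most one such arc in the phase, so there are at most $N_0$ such paths.

On any other path all meetings are current, since the relay on each arc carries the generation forward. Suppose that $k$ of these paths have ended by some meeting. We move $k$ tokens, starting on $I_0$, so that each relay always holds as many tokens as it carries of these paths. At each meeting this requires moving at most one token between the carrier and the node. The capacities provide a vacant register, and Step 2 provides the gate.

Hence $I_0$ links to $J_0$ under the gates of generation $g$. By Theorem 4.1, $R$ outputs message $g$ at that meeting or earlier, which ends the phase. Since at most one path ends at any meeting, there are at most $k$ paths of the second kind. ∎

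*Proof of Theorem 2.3.* Correctness and the memory bounds follow from Lemmas 4.2 and 4.3. The running time follows from Theorem 4.1 and Lemma B.1. Since $2N_0\le\gamma k$, Lemmas 4.4 and 4.5 give
$$(1-\gamma)\,\mathrm{OPT}(x)\le(q+1)(1+\gamma)kL+2n^2L .$$
By Lemma 4.3, $f_{\rm Blend}(x)\ge(1-\gamma)qkL$. Therefore
$$\mathrm{OPT}(x)\le\frac{1+\gamma}{(1-\gamma)^2}\,f_{\rm Blend}(x)+O(kL).$$
For $\gamma\le1/8$ the fraction is at most $1+8\gamma=1+\varepsilon$. As $kL=O(nC/\varepsilon)$, this is (1). ∎

# 5 Conclusion

The linear loss of throughput in the unrestricted network model comes from moving packets intact. With coding and sufficient polynomial memory, asynchrony, local control and ignorance of the future together cost only a factor $1+\varepsilon$, even for a deterministic finite-state protocol. With randomness and standard cryptography, corrupt nodes cost nothing further.

Two questions remain open. The first is the true factor for copying protocols, which lies between $4/3-o(1)$ and $O(n)$. The second is how little memory suffices for a constant factor, both at the internal nodes and at the Sender and Receiver.

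# Appendix

# A Formal Proof of the Coding Theorem

## A.1 Motivation and Definitions

Each gate is either *executed*, by an invertible linear operation, or *skipped*. Perturbing the coefficient of a gate moves the matrix $M$ in certain directions. If $I$ does not link to $J$, then no such perturbation can give $M_{J,I}$ full rank. A gate that creates a new link must therefore supply directions that the earlier gates did not.

Accordingly, a node will execute a gate only when it supplies many new directions. This can happen only a bounded number of times. To make the test local, each register carries a block column of $M^{-1}$ along with its block row of $M$.

**The coefficients.** Set
$$m=2nN^2,\quad r=16N^3m,\quad\delta=rm,\quad D=r\delta,\quad d=2rm^2,\quad\eta=\frac1{8N^2}.$$
Then $d/D=1/(8N^3)$ and $Nd=\eta D$. Choose a prime $p$ with $D<p\le2D$, and write $\mathbb F=\mathbb F_p$. Identify $\mathbb F^D$ with the polynomials in $z$ of degree less than $D$. Let $V$ consist of those divisible by $z^d$.

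For $j\in[m]$ and $t\in[r]$, the points $\xi_{j,t}=(j-1)r+t$ are distinct and nonzero in $\mathbb F$. By the Chinese remainder theorem there is a unique linear map $X_j:\mathbb F^D\to\mathbb F^D$ with
$$X_jP\equiv tP\pmod{(z-\xi_{j,t})^\delta}\qquad\text{for all }t\in[r].\tag{2}$$

**Executing a gate.** Let $y_a$ be the vector in register $a$. To execute $(a,b)$ with *index* $j$, replace $y_a$ by $y_a+X_jy_b$. The matrix $M$ starts as the identity, and this operation replaces it by $(1+E_{ab}\otimes X_j)M$, where $E_{ab}$ is a matrix unit.

The header of register $a$ consists of block row $H_a$ of $M$ and block column $K_a$ of $M^{-1}$. Since $(1+E_{ab}\otimes X_j)^{-1}=1-E_{ab}\otimes X_j$, the only changes to the headers are
$$H_a\leftarrow H_a+X_jH_b,\qquad K_b\leftarrow K_b-K_aX_j .$$

**The test.** The *direction space* of a gate $(a,b)$, at the moment when it is handled, is
$$T=\{K_aYH_b:\ Y\in\mathbb F^{D\times D}\}=\{M^{-1}(E_{ab}\otimes Y)M:\ Y\in\mathbb F^{D\times D}\}.$$
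The log of node $v$ lists the pairs $(K_a,H_b)$ of the gates that $v$ has executed. Let $W_v$ be the sum of their direction spaces. Node $v$ executes a new gate if
$$\dim(W_v+T)\ge\dim W_v+D^2/2,\tag{3}$$
and otherwise it changes nothing.

All these spaces lie in a space of dimension $N^2D^2$, so **each node executes at most $2N^2$ gates**. The $i$-th gate executed by node $v$ is given the index $2N^2(v-1)+i\in[m]$. No index is used twice.

The test (3) is a Gaussian elimination of polynomial size. Properties 1–3 of Theorem 4.1 are now clear, and it remains to prove Property 4.

## A.2 Preliminary Lemmas

The *circuit* of a gate sequence is the following directed graph. Each register starts with an *input* vertex. A gate $(a,b)$ creates a new vertex for $a$, with arcs into it from the latest vertices of $a$ and $b$. The last vertex of each register is its *output*.

**Lemma A.1.** *Let $|I|=|J|=s$. Then $I$ links to $J$ if and only if the circuit has $s$ vertex-disjoint paths from the inputs of $I$ to the outputs of $J$.*

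*Proof.* Each token traces a path through the vertices of the registers that it occupies. A vertex can be entered only when it is created, and only by one token, so these paths are disjoint.

Conversely, given the paths, keep each token at the latest vertex of its path that has been created so far. Consider a gate $(a,b)$. If a token is at the old vertex of $a$, its path must continue to the new one, because the old vertex is not an output and has no arcs to later vertices. So if a path enters the new vertex from $b$, then $a$ is vacant by disjointness, and the move is legal. ∎

**Lemma A.2.** *Let $|I|=|J|=s$, and suppose that $I$ does not link to $J$ under $\sigma$. Execute the gates of $\sigma$ with arbitrary $D\times D$ matrices over any extension field of $\mathbb F$. Then the resulting matrix satisfies $\operatorname{rank}M_{J,I}\le(s-1)D$.*

*Proof.* By Lemma A.1 and Menger's theorem, at most $s-1$ vertices separate the inputs of $I$ from the outputs of $J$. When the other inputs are zero, the outputs of $J$ are linear functions of the vectors at those vertices. ∎

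The next lemma is the standard Wronskian estimate behind [11].

**Lemma A.3.** *Let $W\subseteq\mathbb F^D$ be a subspace of dimension $w\ge1$. Suppose that, for distinct points $\xi_i\in\mathbb F$, the space $W$ contains a nonzero polynomial divisible by $(z-\xi_i)^{e_i}$. Then $\sum_i(e_i-w+1)\le w(D-1)$.*

*Proof.* The Wronskian of a basis $P_1,\dots,P_w$ is the determinant of the derivatives $P_j^{(i)}$, for $0\le i<w$. It has degree at most $w(D-1)$, and a change of basis multiplies it by a nonzero constant.

Take a monic basis with distinct degrees $d_1,\dots,d_w$. The coefficient of the highest possible power of $z$ in the Wronskian is $\prod_{i<j}(d_j-d_i)$, which is nonzero because $p>D$. So the Wronskian is nonzero.

Now take a basis containing a multiple of $(z-\xi_i)^{e_i}$. One column of the determinant vanishes at $\xi_i$ to order at least $e_i-w+1$, and hence so does the Wronskian. Counting zeros proves the claim. ∎

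**Lemma A.4.** *Suppose that all gates of $\sigma$ are executed, with distinct indices in $[m]$, and that $I$ links to $J$ under $\sigma$. Then $M_{J,I}$ is injective on $V^I$. In particular, $\operatorname{rank}M_{J,I}\ge(|I|-\eta)D$.*

*Proof.* Suppose that a nonzero input in $V^I$, with zeros outside $I$, gives zero at all outputs of $J$. Let $W$ be the span of the polynomials at all vertices of the circuit, and let $w=\dim W\ge1$.

Call a gate $(a,b)$ *active* if $y_b\ne0$ when it is executed. Let $s_0$ be the number of nonzero inputs, $g_1$ the number of active gates, and $g_0$ the number of active gates whose result is zero. An inactive gate only repeats a polynomial, so
$$w\le s_0+g_1-g_0 .$$
By Lemma A.1, there are $s_0$ disjoint paths from the nonzero inputs to outputs of $J$. The first zero vertex on each path has a nonzero predecessor, so it was created by an active gate. Hence $g_0\ge s_0$, and $w\le g_1\le m$.

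For an active gate with index $j$, both $y_b$ and $X_jy_b$ lie in $W$, the latter being the change in $y_a$. By (2), the element $X_jy_b-ty_b$ of $W$ is divisible by $(z-\xi_{j,t})^\delta$. Since $y_b\neq0$, it is nonzero for at least $r-1$ values of $t$. The space $W$ also contains a nonzero input, which is divisible by $z^d$. Lemma A.3, together with $w\le g_1\le m$, now gives
$$w(r-1)(\delta-m)+(d-m)<wD .$$
Since $D-(r-1)(\delta-m)=(2r-1)m$, it follows that
$$d<m+(2r-1)m^2\le2rm^2=d,$$
a contradiction. The rank bound holds because $\dim V^I\ge|I|D-Nd=(|I|-\eta)D$. ∎

## A.3 Statement and Proof of the Fact that Skipped Gates Are Redundant

**Lemma A.5.** *Let $\sigma$ be the sequence of gates executed so far, by all nodes. If node $v$ skips the gate $(a,b)$, then appending this gate to $\sigma$ creates no new link.*

*Proof.* Suppose that $I$ links to $J$ after the gate is appended, but not under $\sigma$. We show that (3) holds.

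The new gate must move a token. So $a\in J$, $b\notin J$, and $I$ links to $J-a+b$ under $\sigma$. Put $s=|I|$ and $A=M_{J,I}$. Lemma A.4 gives $\operatorname{rank}M_{J-a+b,I}\ge(s-\eta)D$. Adding or deleting one block row, and using Lemma A.2, we obtain
$$\operatorname{rank}M_{J+b,I}\ge(s-\eta)D,\tag{4}$$
$$(s-1-\eta)D\le\operatorname{rank}M_{J-a,I}\le\operatorname{rank}A\le(s-1)D.\tag{5}$$

For an $ND\times ND$ matrix $Z$, let
$$\Phi(Z):\ker A\to\operatorname{coker}A$$
be the map induced by $(MZ)_{J,I}$. Then $\Phi$ is linear in $Z$.

On a direction space $\{KYH\}$ it has the form $\Phi(KYH)=\psi Y\phi$. Here $\phi:\ker A\to\mathbb F^D$ is induced by the block columns $I$ of $H$, and $\psi:\mathbb F^D\to\operatorname{coker}A$ is induced by the block rows $J$ of $MK$. The image of the direction space under $\Phi$ therefore has dimension $\operatorname{rank}\phi\cdot\operatorname{rank}\psi$, and it contains a map of rank $\min(\operatorname{rank}\phi,\operatorname{rank}\psi)$.

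*The old directions have a small image.* Consider a gate $(a',b')$ in the log of $v$, executed with index $j$ when the matrix was $M_0$. Let $Z=M_0^{-1}(E_{a'b'}\otimes Y)M_0$ be any element of its direction space, and let $\tau$ be an indeterminate. Since $E_{a'b'}^2=0$,
$$1+E_{a'b'}\otimes(X_j+\tau Y)=(1+E_{a'b'}\otimes X_j)(1+\tau E_{a'b'}\otimes Y).$$
So replacing $X_j$ by $X_j+\tau Y$ in $\sigma$ changes $M$ into $M+\tau MZ$. By Lemma A.2, the matrix $A+\tau(MZ)_{J,I}$ has rank at most $(s-1)D$ over $\mathbb F(\tau)$.

This rank is also at least $\rho+\rho'$, where $\rho=\operatorname{rank}A$ and $\rho'=\operatorname{rank}\Phi(Z)$. Indeed, choose bases in which $A=\mathrm{diag}(1_\rho,0)$ and the lower right block of $(MZ)_{J,I}$ is $\mathrm{diag}(1_{\rho'},0)$. The leading minor of order $\rho+\rho'$ is then $\tau^{\rho'}$ plus terms of higher order.

By (5) we conclude that $\rho'\le\eta D$ for every $Y$. Thus one of $\phi,\psi$ has rank at most $\eta D$, while the other has rank at most $D$. The image of this direction space has dimension at most $\eta D^2$. Summing over the log,
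$$\dim\Phi(W_v)\le2N^2\eta D^2=D^2/4.\tag{6}$$

*The new directions have a large image.* For the new gate, $\phi$ is the restriction of $M_{\{b\},I}$ to $\ker A$. The map $\psi$ is the inclusion of block $a$, followed by the projection to $\operatorname{coker}A$. By (4) and (5),
$$\operatorname{rank}\phi=\operatorname{rank}M_{J+b,I}-\operatorname{rank}A\ge(1-\eta)D,$$
$$\operatorname{rank}\psi=D+\operatorname{rank}M_{J-a,I}-\operatorname{rank}A\ge(1-\eta)D.$$
Hence $\dim\Phi(T)\ge(1-\eta)^2D^2>3D^2/4$. Together with (6), this gives
$$\dim(W_v+T)-\dim W_v\ \ge\ \dim\Phi(W_v+T)-\dim\Phi(W_v)\ >\ D^2/2 .$$
So $v$ executes the gate. ∎

*Proof of Theorem 4.1.* The linked pairs after a gate are determined by the gate and the linked pairs before it. By Lemma A.5 and induction, any sequence of gates has the same linked pairs as its subsequence of executed gates. Lemma A.4, applied to that subsequence, gives Property 4. ∎

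# B Bounded Generation Numbers

The construction in this section is due to Mukund and Sohoni [19]. We include a proof because we need its polynomial bounds.

**Lemma B.1.** *The agents of a meeting can compare their generations using $\mathrm{poly}(n)$ bits of state and $\mathrm{poly}(n)$ time.*

*Proof.* Add a *clock* agent, simulated by $R$, which meets $R$ whenever a message is output. There are now $\nu\le n^2+1$ agents. Add also an initial meeting of all agents.

Order the meetings by the transitive closure of the relation "is earlier than, and shares an agent with". The *past* $P_a$ of an agent $a$ consists of its latest meeting and everything below it. The generation of $a$ is the number of clock meetings in $P_a$. So it suffices to decide which of two agents has the later clock meeting in its past.

A meeting is *primary* for $a$ if it is the last meeting of some agent within $P_a$. It is *live* if it is primary for some agent.

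We claim that every maximal element $e$ of $P_a\cap P_b$ is primary for both $a$ and $b$. If $e$ is the latest meeting of $a$, then it is the last meeting of $a$ in $P_b$. Otherwise, some participant of $e$ has its next meeting in $P_a$, and by maximality that meeting is not in $P_b$. In both cases $e$ is primary for $b$, and the claim follows by symmetry.

Each meeting gets a label, and we maintain that live meetings have distinct labels. Agent $a$ stores:

- for each agent, the label of that agent's last meeting in $P_a$;
- the order among these primary meetings;
- for each primary meeting $f$, the list of labels that were primary for the participants of $f$ just after $f$.

When $a$ and $b$ meet, they recognize their common primary meetings by the labels. By the claim, a primary meeting of $a$ lies in $P_b$ exactly when it is at or below a common one, and symmetrically. So for every agent, including the clock, they can tell who has its later meeting, or whether they have the same one.

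The new primary meetings are the present meeting and some of the old ones. Two surviving old ones are both primary for $a$, or both primary for $b$, or else they lie in $P_a\setminus P_b$ and $P_b\setminus P_a$ and are incomparable. So the stored information can be updated.

Label the present meeting $(\{a,b\},i)$, with the least $i\le\nu^2+1$ for which this label appears in none of the lists of $a$. To see that the label is unused among live meetings, let $e$ be a live meeting of the same two agents, primary for some agent $a'$. Then $e\in P_a\cap P_{a'}$. Take a maximal element $f\ge e$ of this intersection. By the claim, $f$ is primary for $a$. Everything below $f$ lies in $P_{a'}$, so $e$ was primary just after $f$. Its label is therefore in the list that $a$ stores for $f$.

Each agent stores $O(\nu^2\log\nu)$ bits, and all steps take polynomial time. ∎

# C Competitive Analysis of the Blend+ Protocol

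## C.1 Description of Blend+

Blend+ keeps the carriers and the parameters $\gamma,L,c,N_0,k,N$ of Section 4.1. Since the adversary now runs in polynomial time, we can use random coefficients and $\kappa$-bit generation numbers in place of Appendices A and B.

The Sender's public key includes a group of prime order $p>2^{N+\kappa}$, whose elements have $\mathrm{poly}(N,\kappa)$ bits. Let $\omega=\mathrm{poly}(N,\kappa)$ bound the length of a signed tuple consisting of two $\kappa$-bit numbers and $k$ group elements. Put $D=\lceil8\omega/\gamma\rceil$. The public key also includes random generators $h_1,\dots,h_D$, which define the homomorphism
$$\chi(y)=\prod_{i=1}^Dh_i^{y_i},\qquad y\in\mathbb F_p^D .$$
If discrete logarithms are hard, then a polynomial-time algorithm finds $y\ne y'$ with $\chi(y)=\chi(y')$ only with negligible probability [18].

A message consists of columns $w_i^j\in\mathbb F_p^D$, for $i\in[k]$ and $j\in[\ell]$. A register holds a coefficient vector $\rho\in\mathbb F_p^k$ and columns $y^1,\dots,y^\ell$. Each agent holds one *stamp* from the ordered list
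$$\mathrm{ack}_0<\mathrm{cert}_1<\mathrm{ack}_1<\mathrm{cert}_2<\cdots .$$
The initial stamp $\mathrm{ack}_0$ is empty. For $g\geq1$, the stamp $\mathrm{ack}_g$ is the number $g$ signed by $R$. The *certificate* $\mathrm{cert}_g$ consists of the $\ell$ tuples $(g,j,\chi(w_1^j),\dots,\chi(w_k^j))$ for message $g$, each signed by $S$. As before, $\ell$ is as large as a carrier permits.

A meeting between a node and a carrier proceeds as follows:

0. The node verifies the carrier's stamp. If it is a certificate, the node also checks that $\chi(y^j)=\prod_i\chi(w_i^j)^{\rho_i}$ for all $j$. A carrier that fails is replaced by an empty one with stamp $\mathrm{ack}_0$.
1. If the stamps differ, the agent with the smaller stamp adopts the larger one and sets its registers to zero. If the node is $S$ and now holds $\mathrm{ack}_{g-1}$, it creates $\mathrm{cert}_g$. Its $i$-th register gets the $i$-th unit vector and the columns $w_i^j$. The carrier also adopts $\mathrm{cert}_g$ and sets its register to zero.
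2. If the common stamp is a certificate, the node performs the same gates as in Blend. A gate $(a,b)$ now adds to register $a$ a fresh, uniformly random scalar multiple of register $b$.
3. If the node is $R$, holds $\mathrm{cert}_g$, and has $k$ linearly independent coefficient vectors, it solves for the message and outputs it. It then takes the stamp $\mathrm{ack}_g$ and sets its registers to zero.

## C.2 Analysis of Blend+

A column carries $\lfloor D\log_2p\rfloor$ bits of the stream. Together with its signed tuple, it occupies at most $\lceil D\log_2p\rceil+\gamma D/8$ bits. The ratio is at least $1-\gamma/2$. All other overhead is $\mathrm{poly}(N,\kappa)$ bits, and a node's stamp takes at most $LB$ of its $2LB$ spare bits. So Lemma 4.3 holds for a suitable polynomial $\Pi'$.

**Lemma C.1.** *Except with negligible probability, $R$ outputs the messages correctly and in order, and no uncorrupted node holds a stamp above $\mathrm{cert}_g$ before $R$ outputs message $g$.*

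*Proof.* Unless a signature is forged, $\mathrm{ack}_g$ exists only after $R$ has decoded under $\mathrm{cert}_g$, and $\mathrm{cert}_{g+1}$ exists only after $\mathrm{ack}_g$. Unless a collision of $\chi$ is found, every register accepted under $\mathrm{cert}_g$ satisfies $y^j=\sum_i\rho_iw_i^j$ for all $j$. Gates preserve this relation, so Step 3 recovers message $g$. ∎

From now on assume that no forgery or collision occurs. Define phases as in Lemma 4.5. Call a meeting, and each of its gates, *honest* if its round belongs to the honest schedule. The honest rounds of an edge form a prefix of its rounds. So the honest meetings are exactly the meetings determined by the honest schedule, and their carriers arrive unaltered and pass Step 0.

**Lemma C.2.** *Except with negligible probability, the following holds throughout every phase $g$. If $I_0$ links to $J$ under the honest gates performed so far with stamp $\mathrm{cert}_g$, then the coefficient vectors of the registers in $J$ are linearly independent.*

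*Proof.* For the analysis, until an agent adopts $\mathrm{cert}_g$, regard its registers as having the values that they will receive at that moment. A register is *lost* once its node, or an endpoint of its edge, is corrupted. From then on, regard its value as frozen. A lost register takes part in no further honest gate.

The statement holds at the start of the phase, when $J=I_0$. Consider any gate, honest or not, that changes a register $a$ that is not lost. It replaces $\rho_a$ by $\rho_a+\mu\rho'$, where $\rho'$ is fixed before the uniform scalar $\mu$ is drawn. For each $k$-set $J$ containing $a$, the determinant of the coefficient vectors in $J$ is an affine function of $\mu$.

If $J$ was already linked, the constant term of this function is nonzero. If $J$ is newly linked, then the gate is an honest gate $(a,b)$ and $J-a+b$ was already linked, so the coefficient of $\mu$ is nonzero. In both cases the determinant vanishes with probability at most $1/p$.

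A union bound over $J$ gives failure probability at most $2^N/p<2^{-\kappa}$ per gate, whatever the earlier history. There are polynomially many gates. ∎

*Proof of Theorem 2.4.* Correctness is Lemma C.1. Form the meeting network from the honest meetings. Lemma 4.4 depends only on the schedule, so it holds with $\mathrm{OPT}_{\rm hon}$ in place of $\mathrm{OPT}$.

For Lemma 4.5, call a meeting in phase $g$ current if its stamp after Step 1 is at least $\mathrm{ack}_{g-1}$. All meetings of $R$ in the phase are current. Stamps never decrease along an arc, so each relay again has at most one arc from a non-current meeting to a current one. Hence at most $N_0$ paths within the phase begin at a non-current meeting.

A current meeting of $S$ has stamp $\mathrm{cert}_g$. By Lemma C.1, so does every meeting on a path within the phase that begins there. If $k$ such paths have ended, then $I_0$ links to $J_0$ under honest gates, and $R$ decodes by Lemma C.2. Thus Lemma 4.5 holds as well, and the calculation at the end of Section 4.2 completes the proof. ∎
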